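\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lip}[1]{\|#1\|_{\rm Lip}}

\begin{document}

\title{Hebbian Crosstalk and Endless Rewiring:\\ Cycles and Chaos in the Oja Model with Nonnegative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent {\bf Purpose.} R\u{a}dulescu and Adams proved that Oja's rule with crosstalk has no cycles, for any number of inputs. Their weights may be negative, and a negative weight stands for a lost connection. We ask how much of their theorem remains when weights are instead stopped at zero.\\

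\noindent {\bf Methods.} We keep their averaged equation, with one linear neuron and isotropic crosstalk, and add only the constraint $w\ge0$. Our examples are small perturbations of the unbiased, negatively correlated inputs at which their bifurcation occurs.\\

\noindent {\bf Results.} There are still no cycles with three or fewer inputs. With four or more, arbitrarily weak crosstalk produces an attracting cycle for a nonempty open set of input covariances. Given enough inputs, every smooth vector field on a closed manifold is reproduced on a local attractor, up to a change of time unit and an arbitrarily small Lipschitz error, again for a nonempty open set of covariances. In particular, ocular dominance can reverse chaotically forever. These open sets depend on the crosstalk level. The long-run angular speed of the weight vector is at most the crosstalk level times a measure of input bias.\\

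\noindent {\bf Conclusions.} Crosstalk alone and the sign constraint alone are each compatible with convergence. Together they allow essentially arbitrary long-term behavior, although learning is driven by pairwise correlations only.
\end{abstract}

\section{Introduction}

\subsection{Background}

A Hebbian update intended for one synapse may partly reach others. In Oja's model~\cite{oja} this crosstalk is described by the averaged equation
\begin{equation}\label{free}
\dot w=ECw-(w^TCw)\,w,\qquad w\in\R^n .
\end{equation}
Here $C$ is the input covariance matrix, always assumed positive definite, and the learning rate has been absorbed into time. The isotropic error matrix is
\begin{equation}\label{E}
E=(q-\epsilon)I+\epsilon\one\one^T,\qquad \epsilon=\frac{1-q}{n-1},\qquad \tfrac12<q\le1,
\end{equation}
where $\one=(1,\dots,1)^T$. The quality $q$ is the fraction of each update that arrives correctly.

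The model was introduced in~\cite{rca}. R\u{a}dulescu and Adams~\cite{ra} showed that two unbiased, negatively correlated inputs stop segregating at a critical quality, where the system has an ellipse of equilibria. They also showed that in any dimension the dynamics is simple: there are no cycles, and generically the only attractors are two opposite leading eigenvectors of $EC$. R\u{a}dulescu~\cite{r} classified the outcomes for several families of covariances with three or more inputs. Richer behavior has been found with rules that are nonlinear in the output. Elliott~\cite{elliott} analyzed crosstalk-induced bifurcations of such rules, and Cox and Adams~\cite{ca} saw oscillations and irregular motion in simulated networks that learn independent components.

\subsection{Signed and nonnegative weights}

A segregated state of (\ref{free}) has negative weights, which are read in~\cite{ra} as disconnections. The usual alternative in developmental models is a hard lower bound~\cite{mm}. We show that, in the presence of crosstalk, the two conventions lead to very different theories. With the bound, the absence of cycles extends to three inputs and no further (Theorems~\ref{three} and~\ref{four}). With sufficiently many inputs, any smooth flow on a closed manifold occurs approximately on a local attractor (Theorem~\ref{main}). To our knowledge, neither oscillations nor chaos have been established before for a single linear Hebbian neuron with this kind of crosstalk.

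The cause is a mismatch of metrics. The Hebbian term $ECw$ is a gradient for the metric $E^{-1}$, whereas clipping at zero is a Euclidean projection. Such a mismatch is known to destroy descent in optimization~\cite{bertsekas}. It leaves little freedom here, since $EC$ has real eigenvalues and differs from a symmetric matrix by a term of rank one. Known realizations of general dynamics by recurrent networks~\cite{fn,vakulenko} choose the nonsymmetric couplings freely, and so do not apply. We borrow their use of fast hidden variables. We also borrow from Tao~\cite{tao} the idea of passing from a suitable 1-form, through Nash's theorem, to an embedded flow. The new steps are to show that a single term of rank one suffices, and that a silent synapse can supply it.

\subsection{The model studied here}

The \emph{clipped rule} is
\begin{equation}\label{clip}
\dot w=ECw-(w^TCw)\,w+\nu,\qquad w\ge0,\quad \nu\ge0,\quad \nu_iw_i=0 .
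\end{equation}
Solutions are absolutely continuous and satisfy these relations for almost every $t$. The reaction $\nu_i$ cancels an update that would make $w_i$ negative. A synapse at zero is \emph{silent}. It stays in the equation, so its Hebbian signal still leaks to the others, and it may reconnect.

For a square matrix $A$, consider also the clipped linear system
\begin{equation}\label{lin}
\dot x=Ax+\nu,\qquad x\ge0,\quad \nu\ge0,\quad \nu_ix_i=0 .
\end{equation}
A Lipschitz vector field clipped in this way has a unique forward solution, depending continuously on the initial point~\cite{dn}. Any two solutions satisfy
\begin{equation}\label{mono}
(\nu_i-\tilde\nu_i)(x_i-\tilde x_i)\le0 .
\end{equation}
By homogeneity, (\ref{lin}) induces a semiflow on nonnegative unit vectors, which we call the \emph{direction dynamics} of $A$. If $A=EC$, then $w=x\,(1+2\int_0^tx^TCx)^{-1/2}$ solves (\ref{clip}). Hence $\hat w=w/|w|$ follows the direction dynamics of $EC$. The quantity $s=|w|^{-2}$ obeys
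\begin{equation}\label{norm}
\dot s=-2(\hat w^TEC\hat w)\,s+2\,\hat w^TC\hat w .
\end{equation}

Our examples lie near the \emph{critical covariance}
$$C^*=E^{-1}=\frac{I-\epsilon\one\one^T}{q-\epsilon}.$$
It has equal variances $v$ and equal covariances $c<0$ when $q<1$. For $n=2$ these satisfy $q=v/(v-c)$, the bifurcation condition of~\cite{ra}.

By an \emph{attractor} we mean a compact, invariant, asymptotically stable set. We write $\lip f$ for $\sup|f|$ plus the Lipschitz constant of $f$. Notation introduced inside a proof is local to it.

Section 2 finds the smallest number of inputs that permits a cycle. Section 3 treats arbitrary dynamics, with the longer proofs in the Appendices.

\section{Convergence and cycles}

\subsection{What remains of convergence}

Let $\sigma$ be the standard deviation of the $n$ row sums of $C$. For two inputs, $\sigma$ is half the absolute difference of the variances, so it measures bias in the sense of~\cite{ra}.

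\begin{prop}\label{speed}
Every nonzero solution of (\ref{clip}) satisfies
$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T|\dot{\hat w}|^2\,dt\Big)^{1/2}\le\frac{n\epsilon\sigma}{2}\le(1-q)\,\sigma .$$
If $q=1$ or $\sigma=0$, then $\hat w$ approaches the set of stationary directions.
\end{prop}

\begin{proof}
Split $EC=S+J$ into symmetric and antisymmetric parts. With $b=C\one$ we have $J=\frac\epsilon2(\one b^T-b\one^T)$, whose norm is $n\epsilon\sigma/2$. The velocity $\dot{\hat w}$ is orthogonal to $\hat w$. It is orthogonal to $\nu$ almost everywhere, since $\dot{\hat w}_i=0$ almost everywhere on $\{w_i=0\}$. Therefore
$$|\dot{\hat w}|^2=\dot{\hat w}\cdot EC\hat w=\tfrac12\tfrac{d}{dt}(\hat w^TS\hat w)+\dot{\hat w}\cdot J\hat w .$$
Integration and the Cauchy--Schwarz inequality give the bound. If $J=0$, then $\hat w^TS\hat w$ is a strict Lyapunov function, and LaSalle's principle applies.
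\end{proof}

\begin{thm}\label{three}
For $n\le3$ the clipped rule has no nonconstant periodic solution. This holds for every symmetric positive definite $E$, isotropic or not.
\end{thm}

\begin{proof}
By (\ref{norm}), a periodic solution with constant direction is constant. By forward uniqueness, a nonconstant periodic direction traces a simple closed curve $\Gamma$. This is impossible for $n\le2$. Let $n=3$, and identify directions with points of the triangle $\{x\ge0,\ \one\cdot x=1\}$. The open region $D$ enclosed by $\Gamma$ lies in the interior of the triangle.

The matrix $A=EC$ is similar to $E^{1/2}CE^{1/2}$, so it has a real eigenbasis. Take $x\in D$ and follow the direction of $e^{-tA}x$ for $t\ge0$. It cannot reach $\Gamma$, for the reversed arc would be a solution of (\ref{lin}) leaving $\Gamma$. It therefore converges to an eigenvector $p\in\overline D$. As $p$ is a stationary direction, $p\notin\Gamma$. Thus $p\in D$, and all entries of $p$ are positive.

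Choose a left eigenvector $\ell$, with eigenvalue $\lambda$, such that $\ell\cdot p=0$. Its three entries include both signs. After relabeling, and replacing $\ell$ by $-\ell$ if necessary, $\ell_1>0\ge\ell_2,\ell_3$. Whenever $\ell\cdot x>0$ we have $x_1>0$ and $\nu_1=0$, so
$$\tfrac{d}{dt}(\ell\cdot x)=\lambda\,\ell\cdot x+\ell\cdot\nu\le\lambda\,\ell\cdot x .$$
Hence $\{\ell\cdot x\le0\}$ is forward invariant. But $\Gamma$ surrounds $p$, so $\ell\cdot x$ takes both signs on $\Gamma$. This contradicts periodicity.
\end{proof}

\subsection{The effect of silent synapses}

Call a matrix \emph{admissible} if it has the form $S+\one r^T$ with $S$ symmetric. One silent synapse is enough to make the remaining synapses follow any admissible matrix.

\begin{lemma}\label{silent}
Let $\cB$ be an open set of $m\times m$ matrices containing an admissible one. Let $n>m$ and $\frac12<q<1$. In every neighborhood of $C^*$ there is a nonempty open set of covariances with the following property, for some $\eta>0$.

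The face $w_{m+1}=\dots=w_n=0$ is invariant under (\ref{clip}), and on it $\hat w$ follows the direction dynamics of $\eta B$ for some $B\in\cB$. Every attractor of this direction dynamics on which the motion is invertible is the homeomorphic image, under $w\mapsto\hat w$, of an attractor of (\ref{clip}) in the whole orthant.
\end{lemma}

\begin{proof}
Let $S+\one r^T\in\cB$ and $\kappa=\epsilon/(q-\epsilon)$. For a large number $a$, put
$$b=\frac{\kappa^{-1}(r-a\one)-S\one-am\one}{n-m},\qquad
Z=\begin{pmatrix}S+a\one\one^T&b\one^T\\ \one b^T&0\end{pmatrix},\qquad
C_0=C^*+\frac{\eta Z}{q-\epsilon}.$$
Then $EC_0=I+\eta A_0$, where $A_0=Z+\kappa\one(Z\one)^T$. The first $m$ entries of $\kappa Z\one$ form the vector $r-a\one$. So the upper left block of $A_0$ is $S+\one r^T$. Each row of its lower left block is $(b+r-a\one)^T$, which is strictly negative for large $a$.

Fix such an $a$. Take $\eta$ so small that $C_0$ is positive definite, lies in the given neighborhood, and satisfies $\|EC_0-I\|<\frac12$. For all symmetric $C$ near $C_0$, the matrix $A=(EC-I)/\eta$ has upper left block $B\in\cB$ and strictly negative lower left block. The matrices $EC$ and $\eta A$ have the same direction dynamics. The face is invariant, and a direction at small distance $d$ from it reaches it in time $O(d)$. An attractor $\cA$ within the face is thus an attractor among all directions.

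In (\ref{norm}), both $\hat w^TEC\hat w$ and $\hat w^TC\hat w$ lie between positive constants. Over each complete orbit in $\cA$ there is therefore exactly one bounded solution $s$. By variation of constants, it is positive and depends continuously on the point of $\cA$. The product of a small compact forward invariant neighborhood of $\cA$ with a large compact interval in $(0,\infty)$ is forward invariant. Its largest invariant subset is the graph of $s$ over $\cA$, which lies in its interior. This graph is the required attractor.
\end{proof}

\subsection{A cycle with four inputs}

\begin{thm}\label{four}
Let $n\ge4$ and $\frac12<q<1$. Every neighborhood of $C^*$ contains a nonempty open set of covariances for which (\ref{clip}) has an attracting periodic orbit. In each period, one synapse disconnects, stays silent for a positive time, and reconnects.
\end{thm}

\begin{proof}
We apply Lemma~\ref{silent} with $m=3$. The matrix
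$$B_0=\begin{pmatrix}-10&9&2\\-9&10&-2\\-7&7&0\end{pmatrix}
=\begin{pmatrix}-1&0&2\\0&1&-2\\2&-2&0\end{pmatrix}+\one\,(-9,\ 9,\ 0)$$
has eigenvalues $0,\pm3i$ and null vector $p=(2,2,1)^T$. The equation $\dot x=B_0x$ has the solution
\begin{equation}\label{circle}
x_{1,2}=28-19\cos3t\mp3\sin3t,\qquad x_3=14-14\cos3t .
\end{equation}
Here $x_1,x_2>0$, and $x_3$ touches zero only at the point $(9,9,0)$.

Let $\cB$ be the set of matrices sufficiently close to $B_0$ whose eigenvalues $\mu,\alpha\pm i\omega$ satisfy $\alpha>\mu$. It is open. For small $a>0$ it contains the admissible matrix $B_0-app^T$, whose eigenvalues are $-9a,\pm3i$.

On the face $x_3=0$ put $z=x_2/x_1$. For $B_0$ we have $(B_0x)_3=7x_1(z-1)$, and motion within the face obeys $\dot z=-9+20z-9z^2$, which equals $2$ at $z=1$. So for $B\in\cB$ the quantity $(Bx)_3$ changes from negative to positive at some $z_*$ near $1$. Points of the face with $z<z_*$, in a fixed neighborhood of $1$, slide to $z_*$ in finite time.

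Start the unclipped solution at $9(1,z_*,0)$. It is $C^2$-close to (\ref{circle}) on bounded time intervals, with $x_3(0)=\dot x_3(0)=0$ and $\ddot x_3(0)>0$. Also
$$x_3(t)=c\,\big(e^{\mu t}-e^{\alpha t}(\cos\omega t+c'\sin\omega t)\big),\qquad c>0 .$$
Thus $x_3(2\pi/\omega)<0$. The solution stays in the open orthant until a first zero $t_1<2\pi/\omega$ of $x_3$, and $t_1$ is close to $2\pi/3$. Since $x_3$ is strictly convex near $2\pi/3$, we have $\dot x_3(t_1)<0$. The solution therefore lands on the face transversally, with $z<z_*$ and $z$ near $1$. Under (\ref{lin}) it then slides back to $z_*$, closing a cycle of directions.

Nearby directions also land transversally and slide to $z_*$. They stay near the cycle and join it in finite time, so the cycle is an attractor.
\end{proof}

\noindent{\bf Remark.} Fix $n=4$ and one admissible $B\in\cB$, and let $q\to1$. The matrix $Z$ in Lemma~\ref{silent} has size $O(1/(1-q))$, so $\eta$ can be a fixed multiple of $1-q$ while $C$ stays bounded. The order $1-q$ in Proposition~\ref{speed} is therefore attained.

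\section{Many inputs: arbitrary dynamics}

\subsection{Realization of vector fields}

When the synapses are divided into $k$ groups, the \emph{shares} of $w$ are the $k$ fractions of the total weight $\one\cdot w$ held by the groups. For two eyes they describe ocular dominance. Lipschitz norms of vector fields on a manifold are taken in any fixed smooth embedding.

\begin{thm}\label{main}
Let $X$ be a smooth vector field on a closed connected manifold $M$. Let $p=(p_1,\dots,p_k)$ be positive smooth functions on $M$ with sum $1$, and let $\delta>0$. There is an $n_0$ such that, for every $n\ge n_0$, the synapses can be divided into $k$ groups with the following property.

For every $q\in(\frac12,1)$, every neighborhood of $C^*$ contains a nonempty open set of covariances for which (\ref{clip}) has an attractor $\cA$, with a homeomorphism $h:M\to\cA$ such that:
\begin{enumerate}
\item[i.] the solutions on $\cA$ are $w(t)=h(m(\eta t))$, where $\eta>0$ is a constant, $\dot m=Y(m)$, and $Y$ is a vector field on $M$ with $\lip{Y-X}<\delta$;
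\item[ii.] for all $m\in M$, the shares of $h(m)$ are within $\delta$ of $p(m)$.
\end{enumerate}
\end{thm}

The construction uses three kinds of synapses. Those of the first kind stay connected and carry a copy of $M$. Those of the second kind switch on and off, and so supply a nonlinear potential. The rest are silent, as in Lemma~\ref{silent}.

For the first kind, consider fields on $\R^N\setminus\{0\}$ of the form
\begin{equation}\label{F}
F(x)=\nabla V(x)+(r\cdot x)\one,\qquad V\text{ smooth and positively homogeneous of degree }2 .
\end{equation}
Write $\Phi_t$ for the flow of $F$, and $f_t=\Phi_t/|\Phi_t|$. For a submanifold $M\subset\R^N$, let $\pi$ be the nearest point projection, defined near $M$, and let $\xi(x)=x-\pi(x)$. The next lemma is proved in Appendix 1.

\begin{lemma}\label{smooth}
After an arbitrarily $C^1$-small smooth change of $X$, one can embed $M$ in the unit sphere of some $\R^N$, inside the open orthant, divide the coordinates into $k$ groups, and find a field (\ref{F}) and a number $a\in(0,1]$ such that for all $m,\tilde m\in M$:
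\begin{enumerate}
\item[i.] the shares of $m$ are $p(m)$;
\item[ii.] $F(m)-X(m)$ is a multiple of $m$;
\item[iii.] $|f_1(m)-f_1(\tilde m)|\ge a|m-\tilde m|$ and $\|D(\xi\circ f_1)(m)\|\le a/8$.
\end{enumerate}
\end{lemma}

The switching synapses are provided by the following lemma, proved in Appendix 2.

\begin{lemma}\label{fast}
Let $F$ have the form (\ref{F}), and let $U$ be a compact set with $\Phi_t(U)$ in the open orthant for $0\le t\le2$. For every $\delta'>0$ there are an integer $H$ and an open set $\cB$ of matrices of size $N+H$, containing an admissible one, with the following property.

For $B\in\cB$ and $w=(x,y)\in\R^N\times\R^H$, put $R(w)=(Bw)_x-F(x)$, where $(\cdot)_x$ denotes the first $N$ coordinates. Regard the solution $(x_t,y_t)$ of the clipped linear system with matrix $B$ as a function of its initial point $(x,y)\in U\times\{y\ge0,\ |y|\le1\}$. Then $x_t$ stays in the open orthant for $0\le t\le2$, and
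$$\lip{x_t-\Phi_t(x)}+\sqrt H\,\lip{y_t}+\lip{R(x_t,y_t)}\le\delta'\qquad(1\le t\le2).$$
\end{lemma}

Appendix 3 shows that the invariant manifold of Lemma~\ref{smooth} survives this nonsmooth approximation, and completes the proof of Theorem~\ref{main}.

\subsection{Chaotic ocular dominance}

Because the error is small in the Lipschitz norm, hyperbolic dynamics is preserved for all time.

\begin{corol}\label{chaos}
For all sufficiently large $n$, the synapses can be divided between two eyes so that the following holds. For every $q\in(\frac12,1)$ there is a nonempty open set of covariances for which (\ref{clip}) has an attractor whose return map to a cross-section is topologically conjugate to a hyperbolic automorphism of the $2$-torus. For every two-sided sequence of the letters L and R, some solution on this attractor gives, at its $j$-th return, more than $99\%$ of the total weight to the eye named by the $j$-th letter.
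\end{corol}

\begin{proof}
Let $X$ be the suspension of the automorphism $T(\theta,\theta')=(10\theta-\theta',\theta)$ of $\R^2/\mathbb Z^2$. Encode the letters as $e_j=0$ for L and $e_j=\frac12$ for R. The equations
$$\theta_j=e_j+(\theta_{j+1}+\theta_{j-1})/10$$
define a contraction of $[0,\frac58]^{\mathbb Z}$. Its fixed point satisfies $\theta_j\in e_j+[0,\frac18]$, and $(\theta_j,\theta_{j-1})$ is an orbit of $T$. Choose $p$ so that, on the cross-section, the left share exceeds $0.995$ near $\theta\in[0,\frac18]$ and is below $0.005$ near $\theta\in[\frac12,\frac58]$.

Apply Theorem~\ref{main}. Dividing $Y$ by its component in the suspension direction and using Gronwall's inequality, we see that its return map lifts to $T+\psi$, with $\psi$ periodic and $\lip\psi=O(\delta)$. The global Hartman theorem~\cite{pugh} states that a hyperbolic linear automorphism is conjugate to each bounded perturbation with small enough Lipschitz constant, by a homeomorphism ${\rm id}+g$ with $g$ bounded. Here $Tg-g\circ(T+\psi)=\psi$. Summing this relation along orbits, separately in the stable and unstable components, shows that $g$ is periodic and $O(\delta)$. So the conjugacy descends to the torus, and both claims follow for small $\delta$.
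\end{proof}

\section{Discussion}

\subsection{Pairwise statistics and error catastrophes}

It is argued in~\cite{ra} that linear Hebbian learning usually escapes an error catastrophe because it depends only on pairwise correlations. The clipped rule depends on nothing more. Yet for the open sets of covariances in Corollary~\ref{chaos}, every direction approaches the stationary set when $q=1$, while a chaotic attractor exists at the given $q<1$. The good behavior of (\ref{free}) thus relies also on the freedom of the weights to change sign. Other multiplicative normalizations do not restore it, since they have the same direction dynamics.

\subsection{Limits of the construction}

The attractors are local, and stable equilibria may coexist with them. The open sets of covariances depend on $q$ and may be very small, and we do not estimate $n_0$. We make no claim that such inputs are typical. The motion is slow when crosstalk is weak, as Proposition~\ref{speed} requires, and we have not treated a finite learning rate. Finally, Lemma~\ref{silent} uses the Hebbian signal of silent synapses. It does not apply to a model in which a synapse is deleted on reaching zero.

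\section{Conclusion}

When disconnection is modeled by a bound at zero, the no-cycle theorem for the Oja rule with crosstalk holds for all covariances exactly when there are at most three inputs. With enough inputs and suitable covariances, any nonzero level of isotropic crosstalk in the range considered lets a single neuron approximate an arbitrary flow. Reducing crosstalk limits the speed of this rewiring but not its complexity.

\section*{Appendix 1. A gradient plus a term of rank one}

We prove Lemma~\ref{smooth}.

\medskip\noindent{\bf Step 1: the zeros of $X$.} By transversality, a $C^1$-small change makes all zeros nondegenerate, and so finite in number. Further small changes, made with cutoff functions, make $X$ linear with distinct eigenvalues in a chart around each zero. Let $d=\dim M$ and $G={\rm diag}(1,\dots,d)$. As $b$ ranges over $\R^d$,
$$\det(\lambda-G-\one b^T)=\prod_i(\lambda-i)\,\Big(1-\sum_i\frac{b_i}{\lambda-i}\Big)$$
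ranges over all real monic polynomials of degree $d$. Real matrices with the same distinct eigenvalues are similar. So near each zero there are coordinates $\zeta$ in which $X=G\zeta+(b\cdot\zeta)\one$.

\medskip\noindent{\bf Step 2: a 1-form.} \emph{For every smooth function $u_0$ on $M$ there are smooth functions $u,v,\phi$ and a Riemannian metric $g$, with $(u,v)$ uniformly as close as we wish to $(u_0,0)$, such that}
\begin{equation}\label{form}
g(X,\cdot)=d\phi+v\,du .
\end{equation}

Near a zero $m_0$, put $u=u_0(m_0)+\one\cdot\zeta$, $v=b\cdot\zeta$ and $\phi=\frac12\zeta^TG\zeta$. Patch these functions with $(u_0,0,0)$ inside small balls, and let $\beta=d\phi+v\,du$. On an open neighborhood $O$ of the zeros, $\beta=X\cdot d\zeta$, so $\beta(X)=|X|^2$ there.

Cover $M\setminus O$ by finitely many flow boxes, with time coordinates $\tau_j$ satisfying $d\tau_j(X)=1$. Choose smooth $\chi_j$, compactly supported in these boxes, such that $\beta(X)+\sum\chi_j^2>0$ away from the zeros. We now add fast oscillations, in the manner of~\cite{nash1}, one box at a time. Put
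$$u_1=\kappa^{-1/2}\chi_j\sin\kappa\tau_j,\qquad v_1=2\kappa^{-1/2}\chi_j\cos\kappa\tau_j,$$
and replace $(u,v,\phi)$ by $(u+u_1,\ v+v_1,\ \phi-vu_1-\frac12u_1v_1)$. This changes $\beta$ by
$$\tfrac12(v_1\,du_1-u_1\,dv_1)+v_1\,du-u_1\,dv=\chi_j^2\,d\tau_j+O(\kappa^{-1/2}).$$
The errors are supported in a compact set containing no zeros. Taking each successive $\kappa$ large, we obtain $\beta(X)>0$ away from the zeros. The form $\beta$ is unchanged near the zeros, and $u,v$ change arbitrarily little.

The metric is built as in~\cite{bcf}. Near a zero, the Euclidean metric in $\zeta$ satisfies (\ref{form}). Away from the zeros, so does $\beta\otimes\beta/\beta(X)+g_0(P\cdot,P\cdot)$, where $g_0$ is any metric and $P$ projects onto $\ker\beta$ along $X$. A partition of unity preserves (\ref{form}).

\medskip\noindent{\bf Step 3: the embedding.} By Nash's theorem~\cite{nash}, there is a $D$, depending only on $d$, such that every smooth metric on $M$ is induced by a smooth embedding in $\R^D$. For any $\alpha>0$ and a suitable $\lambda$, the curve $s\mapsto\alpha(2D)^{-1/2}(e^{i\lambda s},e^{i\sqrt2\lambda s})$ is injective and has unit speed. Applying it to each coordinate shows that every metric is also induced by an embedding in the sphere of radius $\alpha$ in $\R^{4D}$.

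Take $k$ groups of $4D+3$ coordinates, and let $N=k(4D+3)$. Split the space of vectors supported in the first group and having sum zero orthogonally as $\R e\oplus\R e'\oplus\R^{4D}$, with $|e|=|e'|=1$. Let $y(m)$ have entries $p_j(m)/(4D+3)$ in group $j$. It is orthogonal to that space. Choose $\alpha\in(0,\frac12)$ so small that every point within $3\alpha$ of some $y(m)/|y(m)|$ is in the open orthant.

Apply Step 2 with $u_0=\sqrt{1-2\alpha^2}/|y|$, so closely that
$$\omega=(1-\alpha^2-u^2|y|^2-v^2)^{1/2}$$
is smooth and near $\alpha$. Let $g_1$ be the pullback of the Euclidean metric by the map $uy+ve+\omega e'$. Choose $L$ so that $Lg-g_1$ is positive definite, and let $z:M\to\R^{4D}$ be an embedding with $|z|=\alpha$ that induces it. Then
$$\iota=uy+ve+\omega e'+z$$
embeds $M$ in the unit sphere and induces the metric $Lg$. It is within $3\alpha$ of $y/|y|$, so its entries are positive. Its group sums are $up_j$, which proves (i). Moreover $\one\cdot\iota=u$ and $e\cdot\iota=v$. We identify $M$ with $\iota(M)$.

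\medskip\noindent{\bf Step 4: the potential.} Put $r=Le$. For a constant $\Lambda$, define near $M$
$$V_0(x)=L\phi(\pi x)-(r\cdot\pi x)\,(\one\cdot\xi(x))-\tfrac\Lambda2|\xi(x)|^2 .$$
At $m\in M$, the vector $\nabla V_0(m)+(r\cdot m)\one$ has no component normal to $M$. Its tangential component is dual, in the metric $Lg$, to $L(d\phi+v\,du)$. By (\ref{form}), this vector is $X(m)$. Restrict $V_0$ to the unit sphere, cut it off away from $M$, and extend it homogeneously with degree $2$ to get $V$. On the sphere near $M$ this changes the gradient only radially. This proves (ii).

On $M$, $f_1$ is the time-one map of $X$. It is a diffeomorphism independent of $\Lambda$, which gives a number $a$ satisfying the first part of (iii). Let $P(t)$ be the orthogonal projection onto the normal space of $M$ along an orbit in $M$. A variation $\zeta$ tangent to the sphere evolves under $f_t$ by
$$\dot\zeta=J(t)\zeta-\Lambda P(t)\zeta,$$
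where $J$ is bounded and independent of $\Lambda$. Since $TM$ is invariant, $\dot P+PJ$ vanishes on $TM$. Hence
$$\tfrac d{dt}(P\zeta)=(\dot P+PJ-\Lambda)P\zeta .$$
Also $Df_1(m)m=0$ by homogeneity. It follows that $\|D(\xi\circ f_1)(m)\|\le e^{c-\Lambda}$, with $c$ independent of $\Lambda$. A large $\Lambda$ gives (iii). \hfill$\Box$

\section*{Appendix 2. Switching synapses}

We prove Lemma~\ref{fast}. We shall use the following estimate. Suppose that $\Theta$ has bounded first and second derivatives, and that $f$ and $f+e$ have Lipschitz constants at most $L$. Then
\begin{equation}\label{comp}
\lip{\Theta\circ(f+e)-\Theta\circ f}\le c\,(1+L)\lip e,
\end{equation}
where $c$ depends only on the derivative bounds. This follows by writing the difference as $\big(\int_0^1D\Theta(f+se)\,ds\big)e$.

Let $\cK$ be a compact convex subset of the open orthant whose interior contains $\Phi_t(U)$ for $0\le t\le2$. Fix a small $\delta_1\in(0,1)$, and write $s_+=\max(s,0)$.

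\medskip\noindent{\bf Step 1: a piecewise linear field.} \emph{There are a symmetric matrix $Q$, vectors $a_1,\dots,a_H$ and a number $\beta>0$ such that the field}
$$\tilde F(x)=Qx+(r\cdot x)\one+\sum_ja_j(a_j\cdot x)_+$$
\emph{satisfies, on $\cK$,}
\begin{equation}\label{relu}
\lip{\tilde F-F}\le\delta_1,\qquad \sum_{j:\,|a_j\cdot x|\le\beta}|a_j|^2\le\delta_1 .
\end{equation}

Write $V(x)=x_1^2V(x/x_1)$, and approximate the second factor in $C^2$ by a polynomial in $x_2/x_1,\dots,x_N/x_1$. Every polynomial is a finite sum of one-variable polynomials of linear forms (see~\cite{pinkus}). So it suffices to treat finitely many terms $x_1^2P(b\cdot x/x_1)$. If $|b\cdot x|<Tx_1$ on $\cK$, Taylor's formula expresses such a term as a quadratic form plus
$$\frac12\int_{-T}^TP'''(s)\,(b\cdot x-sx_1)_+^2\,ds .$$
Replace the integral by a Riemann sum of mesh $\mu$. As $\mu\to0$, the gradients converge uniformly on $\cK$. So do the Hessians, where defined, because their integrand is smooth in $s$ apart from one bounded jump. As $\cK$ is convex, the gradients converge in Lipschitz norm.

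The identity $-s_+^2=(-s)_+^2-s^2$ lets us make all coefficients positive by changing the quadratic form. Each summand is then $\frac12(a_j\cdot x)_+^2$, with $|a_j|^2=O(\mu)$. At a point of $\cK$, at most one of the forms $b\cdot x-sx_1$ in each Riemann sum vanishes. For small $\mu$ this gives (\ref{relu}) with $\beta=0$, and compactness gives it for some $\beta>0$.

\medskip\noindent{\bf Step 2: the matrix.} Let $W$ be the matrix with columns $a_j$. For large $K$, put
$$B_0=\begin{pmatrix}Q&\sqrt K\,W\\ \sqrt K\,W^T&-KI\end{pmatrix}+\one\,(r^T,\,0),\qquad \cB=\{B:\|B-B_0\|<1/K\}.$$
The matrix $B_0$ is admissible. Put $\tau=K^{-1/2}$ and $z=\sqrt K\,y$. Constants in $O(\cdot)$ may now depend on the data of Step 1, but not on $K$. While $x\in\cK$, the equations are
$$\dot x=Qx+(r\cdot x)\one+Wz+O(\tau)w,\qquad \dot z_j=K(s_j-z_j)+\nu_j,\qquad s_j=a_j\cdot x+O(\tau)w,$$
where $O(\tau)w$ denotes a fixed linear map of norm $O(\tau)$ applied to $w$.

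Let $\Delta$ denote the difference between two solutions, and put $D=|\Delta w(0)|$. Since $2\sqrt K\,y\cdot W^Tx-K|y|^2\le|W^Tx|^2$, we have $w^TBw\le O(1)|w|^2$ for all $w$. By (\ref{mono}), $|\Delta w(t)|=O(D)$ for $t\le2$. Again by (\ref{mono}), two solutions of the scalar equation for $z_j$, with arbitrary inputs, satisfy
\begin{equation}\label{filter}
\tfrac d{dt}|\Delta z_j|\le-K|\Delta z_j|+K|\Delta s_j| .
\end{equation}
Consequently
\begin{equation}\label{apriori}
|\Delta z|+|\Delta\dot x|=O(D)\,(1+\sqrt Ke^{-Kt}),\qquad |z|+|\dot x|=O(1)\,(1+\sqrt Ke^{-Kt}).
\end{equation}
The bound on $|z|$ comes from comparison with the zero solution. In particular, $\int_0^{2\tau}|R|\,dt=O(\tau)$ and $\int_0^{2\tau}|\Delta R|\,dt=O(\tau D)$.

\medskip\noindent{\bf Step 3: the residual.} Let $2\tau\le t\le2$. On the window $[t-\tau,t]$, (\ref{apriori}) gives $z=O(1)$, $\Delta z=O(D)$, and
$$s_j=a_j\cdot x_t+O(\tau),\qquad \Delta s_j=a_j\cdot\Delta x_t+O(\tau D).$$
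A constant input $s$ has the stationary response $s_+$, and $e^{-K\tau}=O(\tau)$. So (\ref{filter}) yields
\begin{equation}\label{track}
z_j(t)=(a_j\cdot x_t)_++O(\tau),\qquad |\Delta z_j(t)|\le|a_j\cdot\Delta x_t|+O(\tau D).
\end{equation}
We claim that at time $t$
\begin{equation}\label{res}
|R|\le\delta_1+O(\tau),\qquad |\Delta R|\le3\delta_1|\Delta x_t|+O(\tau D).
\end{equation}
We have $R=\tilde F-F+\sum_ja_je_j+O(\tau)w$, where $e_j=z_j-(a_j\cdot x)_+$. The first bound follows from (\ref{relu}) and (\ref{track}). If $|a_j\cdot\Delta x_t|>\beta/2$ for some $j$, then $D$ is bounded below independently of $K$. In that case every $\Delta e_j$ is $O(\tau)=O(\tau D)$, and the second bound follows. Otherwise there are three kinds of indices, for large $K$.
\begin{enumerate}
\item[i.] If $a_j\cdot x_t>\beta$, both inputs are positive on the window. No clipping occurs and the equation is linear. So $\Delta z_j(t)=a_j\cdot\Delta x_t+O(\tau D)$, and $\Delta e_j=O(\tau D)$.
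\item[ii.] If $a_j\cdot x_t<-\beta$, both inputs are below $-\beta/4$ on the window. Both responses fall at rate at least $K\beta/4$ until they vanish, which happens before time $t$. So $\Delta e_j=0$.
\item[iii.] If $|a_j\cdot x_t|\le\beta$, then (\ref{track}) gives $|\Delta e_j|\le2|a_j||\Delta x_t|+O(\tau D)$.
\end{enumerate}
Summing over $j$ and using both parts of (\ref{relu}) proves (\ref{res}).

\medskip\noindent{\bf Step 4: comparison.} Take $K$ so large that the $O(\tau)$ factors in the bounds on $R$ and $\Delta R$ are at most $\delta_1$. Let $c$ denote constants depending only on $F$ and $\cK$. Since $\dot x=F(x)+R$, Gronwall's inequality gives $|x_t-\Phi_t(x)|\le c\delta_1$ as long as $x_t\in\cK$. For small $\delta_1$, therefore, $x_t$ stays in $\cK$ up to time $2$. Gronwall's inequality for differences gives $|\Delta x_t|\le cD$. Now (\ref{comp}) and (\ref{res}) give
$$\lip{x_t-\Phi_t}\le c\int_0^t\lip{x_s-\Phi_s}\,ds+c\delta_1,$$
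so $\lip{x_t-\Phi_t}\le c\delta_1$. For $1\le t\le2$ we also have $\lip{R(x_t,y_t)}\le c\delta_1$ by (\ref{res}), and $\sqrt H\,\lip{y_t}=O(\tau)$ by (\ref{apriori}). Choosing first $\delta_1$ small and then $K$ large proves the lemma. \hfill$\Box$

\section*{Appendix 3. Description of the attractor}

We prove Theorem~\ref{main}. The method is the usual cone argument~\cite{hps}. We give it in full because our maps are neither smooth nor invertible.

\medskip\noindent{\bf Step 1: estimates in a tube.} Fix $M\subset\R^N$, $F$ and $a$ as in Lemma~\ref{smooth}, having changed $X$ by less than $\delta/2$. We shall choose small numbers $\theta$, $\rho$, $\delta'$, in that order. Constants $c$ are independent of these numbers and of $H$.

Let $U$ be the closed $\rho$-neighborhood of $M$. Since $\Phi_t$ preserves the cone over $M$, Lemma~\ref{fast} applies for small $\rho$. Take $B\in\cB$, and let $\Psi_t(w)$ be the solution starting at $w$, normalized to unit length at time $t$. Put
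$$T=\{w=(x,y):\ y\ge0,\ {\rm dist}(w,M\times\{0\})\le\rho\}.$$
By Lemma~\ref{fast} and (\ref{comp}),
\begin{equation}\label{close}
\lip{\Psi_t-(f_t,0)}\le c\delta'\quad\text{on }T,\qquad 1\le t\le2 .
\end{equation}

Give $w\in T$ the coordinates $m=\pi(x)$ and $\zeta=(\xi(x),y)$. Let primes denote images under $\Psi_1$, and let $\Delta$ denote the difference between two points of $T$. For any fixed smooth map $g$ defined near $M$, Taylor's formula gives
$$\Delta[g(m+\xi)]=\Delta[g(m)]+Dg(m)\Delta\xi+O(\rho)(|\Delta m|+|\Delta\xi|).$$
Apply this to $\xi\circ f_1$, which vanishes on $M$, and to $\pi\circ f_1$. Together with Lemma~\ref{smooth}(iii), (\ref{comp}) and (\ref{close}), it gives, for $\gamma=c(\rho+\delta')$,
\begin{align*}
|\zeta'|&\le(a/8+\gamma)|\zeta|+c\delta',\\
|\Delta\zeta'|&\le(a/8)|\Delta\zeta|+\gamma(|\Delta m|+|\Delta\zeta|),\\
|\Delta m'|&\ge a|\Delta m|-c|\Delta\zeta|-\gamma(|\Delta m|+|\Delta\zeta|).
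\end{align*}
Choose $\theta\le1$ with $c\theta\le a/4$. Then choose $\rho$, and $\delta'$ much smaller than $\rho$, so that $\gamma\le a\theta/16$. The map $\Psi_1$ sends $T$ into $\{|\zeta|\le\rho/2\}$, and
\begin{align}
|\Delta\zeta|\le\theta|\Delta m|\ &\Longrightarrow\ |\Delta m'|\ge\tfrac a2|\Delta m|\ \text{ and }\ |\Delta\zeta'|\le\theta|\Delta m'|,\label{in}\\
|\Delta\zeta|>\theta|\Delta m|\ &\Longrightarrow\ |\Delta\zeta'|\le\tfrac14|\Delta\zeta|.\label{out}
\end{align}

\medskip\noindent{\bf Step 2: the invariant graph.} Let $\cA_0=\bigcap_{j\ge1}\Psi_1^j(T)$. This compact set of unit vectors satisfies $\Psi_1(\cA_0)=\cA_0$ and is asymptotically stable under $\Psi_1$. On it $|\zeta|\le c\delta'$.

Suppose two points of $\cA_0$ have $|\Delta\zeta|>\theta|\Delta m|$. By (\ref{in}), so do their preimages in $\cA_0$ of every order $j$. By (\ref{out}), $|\Delta\zeta|\le2\rho\,4^{-j}$ for all $j$, a contradiction. Hence $\zeta$ is a $\theta$-Lipschitz function of $m$ on $\cA_0$.

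This function is defined on all of $M$. Indeed, $T$ deformation retracts onto $M$, and $f_1|_M$ is homotopic to the identity. By (\ref{close}), $\Psi_1:T\to T$ is therefore homotopic to the identity. The $m$-coordinate of $\Psi_1^j|_M$ then has degree $1$ modulo $2$, so it maps onto $M$. Each fiber of $T$ thus meets all the nested compact sets $\Psi_1^j(T)$, and so meets $\cA_0$. We obtain a Lipschitz homeomorphism
$$h_0:M\to\cA_0,\qquad \lip{h_0(m)-(m,0)}\le\theta+c\delta' .$$
By (\ref{in}), $\Psi_1$ is invertible on $\cA_0$, and its inverse has Lipschitz constant at most $c$.

For $1\le t\le2$, (\ref{close}) and the bound $|\zeta|\le c\delta'$ show that $\Psi_t(\cA_0)\subset T$. As $\Psi_1$ maps $\Psi_t(\cA_0)$ onto itself, $\Psi_t(\cA_0)\subset\cA_0$. Together with $\Psi_1(\cA_0)=\cA_0$, this gives $\Psi_t(\cA_0)=\cA_0$ for all $t\ge0$. By continuity of the semiflow, $\cA_0$ is an attractor for the direction dynamics of $B$.

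\medskip\noindent{\bf Step 3: the motion on the graph.} Since $M$ lies in the unit sphere, $\pi(\lambda x)=\pi(x)$ for $\lambda$ near $1$. The $x$-coordinates are not clipped near $M$. So the motion on $\cA_0$ is given by the vector field
$$Y(m)=D\pi(x)\big(F(x)+R(x,y)\big),\qquad (x,y)=h_0(m).$$
The residual $R$ is homogeneous of degree one, so Lemma~\ref{fast} gives $\lip{R\circ\Psi_1}\le c\delta'$. Composing with the inverse of $\Psi_1$ on $\cA_0$ gives $\lip{R\circ h_0}\le c\delta'$. By Lemma~\ref{smooth}(ii), $D\pi(m)F(m)=X(m)$. Hence (\ref{comp}) yields
$$\lip{Y-X}\le c(\theta+\delta').$$
The numbers $\theta$ and $\delta'$ were chosen after the embedding, so this error can be made less than $\delta/2$ in the original norm. Since $Y$ is Lipschitz, the motion on $\cA_0$ is invertible.

On $\cA_0$ we have $|x-m|\le c\delta'$ and, by Lemma~\ref{fast}, $\sum_jy_j\le\sqrt H\,|y|\le c\delta'$. However the switching and silent synapses are assigned to the groups, the shares of $h_0(m)$ are within $c\delta'$ of $p(m)$.

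All of this holds for every $B\in\cB$. Lemma~\ref{silent}, applied to $\cB$, now gives the theorem with $n_0=N+H+1$. \hfill$\Box$

\end{document}
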